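# EARLY-STOPPED MONOTONE QUANTILE LAYERS ARE MINIMAX OPTIMAL FOR LIPSCHITZ CONDITIONAL DENSITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A monotone quantile network integrates a positive derivative and therefore outputs a conditional density. Its loss never evaluates this density, and its existing guarantees do not control it. We show that training itself supplies the missing regularization. We study the monotone output layer on fixed nonnegative features, with more quantile levels than observations. It is trained by gradient flow on the unpenalized pinball loss, integrated over a central range of levels. We assume that, around this range, the true density is Lipschitz in the response and bounded above and below. At a prescribed stopping time, the last iterate attains the minimax squared Hellinger rate on every compact interval of interior levels that avoids the anchor of the integral. The rate is $n^{-2/3}$ for correctly specified features of fixed dimension. It is $n^{-2\alpha/(3\alpha+p)}$ for piecewise polynomial features when the quantiles and their level derivatives are $\alpha$-smooth in $p$ covariates with a regular design. No logarithms or tail conditions appear. The parameterization is essential: for every $\lambda>0$, there is a smooth law on which training the quantiles directly, on an equally fine grid, has error of order at least $n^{-\lambda}$ at every stopping time.

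## 1 INTRODUCTION

Neural quantile models often prevent crossing by accumulating positive increments (Padilla et al., 2022; Brando et al., 2022; Shen et al., 2025). CMQNet (Anonymous, 2026) reads the reciprocal of these increments as a conditional density. In its experiments this density is accurate although nothing penalizes roughness, while finite differences of directly trained quantiles are irregular. Its theory bounds the quantile error of an empirical risk minimizer, and its Remark 1 leaves even the consistency of the density open.

Small loss cannot explain these experiments. Without covariates, the integrated pinball loss is minimized by the empirical quantile function, whose law has no density. Earlier density guarantees therefore rely on an explicit smoothing device (Table 1).

**Table 1:** Density guarantees for methods based on the pinball loss or the closely related energy loss.

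| Work | Object analyzed | Density guarantee | Source of smoothing |
|---|---|---|---|
| Shen et al. (2024; 2025), CMQNet | risk minimizer | ✗ | not applicable |
| Fernandes et al. (2021) | minimizer of a smoothed loss | ✓ | kernel in the loss |
| Chai et al. (2026) | risk minimizer | ✓ | kernel after fitting |
| This paper (fixed features) | training trajectory | ✓ | stopping time |

We analyze the training trajectory of the monotone layer. Our contributions are as follows.

- **Optimal densities without explicit smoothing.** For fixed, correctly specified features and a density that is Lipschitz and bounded above and below on a central band, early-stopped gradient flow attains the minimax rate at interior levels away from the anchor. The result covers the exponential, softplus and ELU+1 activations. It holds for arbitrarily fine grids and requires no warm start (Theorems 1 and 3).
- **Nonparametric dependence on covariates.** With piecewise polynomial features and a regular design, the same holds for every Hölder smoothness in the covariates (Theorems 2 and 3).
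- **A separation between parameterizations.** On fine grids, direct training of the quantiles can converge at an arbitrarily poor polynomial rate, even with an oracle stopping time and no covariates (Theorem 4).

## 2 BACKGROUND

### 2.1 Quantile Regression and Implied Densities

Let $h^*(x,\tau)$ be the conditional $\tau$-quantile of $Y$ given $X=x$. It minimizes the expected pinball loss $\rho_\tau(u)=u(\tau-1\{u<0\})$ (Koenker & Bassett, 1978). Where $g^*=\partial_\tau h^*$ is positive, the conditional density satisfies $f(h^*(x,\tau)\mid x)=1/g^*(x,\tau)$. Estimating $f$ thus means estimating a derivative that the loss does not see.

Fernandes et al. (2021) obtain this derivative by convolving the loss, and Gimenes & Guerre (2022) use local polynomials in $\tau$. Both methods can exploit more smoothness in the response than we do. Jia (2024) adds a roughness penalty, and Chai et al. (2026) smooth a fitted generator with a kernel. Gerber et al. (2023) give a stopping criterion for energy-distance training, assuming that the iterates lie in a class of smooth densities. The rates in this paper are classical. What is new is that unmodified pinball training attains them.

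### 2.2 Monotone Layers and Early Stopping

Integrating a positive network goes back at least to Wehenkel & Louppe (2019). Bondell et al. (2010) enforce non-crossing through convex combinations of monotone curves, as we do.

Amid & Warmuth (2020) showed that reparameterized gradient flow is a mirror flow, and that the exponential map corresponds to the Burg entropy. For quantile derivatives, this potential is the negative differential entropy. Statistical analyses of early stopping mainly bound prediction error (Raskutti et al., 2014; Wei et al., 2017; Vaškevičius et al., 2020). Burger et al. (2007) obtain stronger errors from an energy in the dual variable, assuming a quadratic loss and a source condition. We borrow this idea, but neither assumption holds here. Our main technical step is a localized version that absorbs the nonlinearity of the pinball loss from the start of training.

## 3 METHODOLOGY

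### 3.1 Problem Formulation

We observe i.i.d. pairs $(X_i,Y_i)$, $i\le n$. Let $B(x)\in\mathbb R^d$ be a fixed feature vector with nonnegative entries summing to one, such as a frozen softmax layer or a Bernstein basis. Divide $[0,1]$ into an even number $K$ of equal cells, and fix an anchor $a\in\{0,1/2\}$.

The parameters are $m\in\mathbb R^d$ and a step function $u:[0,1]\to\mathbb R^d$ with one free value per cell. With a positive activation $\sigma$ applied coordinatewise, the model is

$$g=\sigma(u),\qquad \beta(\tau)=m+\int_a^\tau g(s)\,ds,\qquad h(x,\tau)=B(x)\cdot\beta(\tau).$$

For $a=1/2$, this is the fixed-grid construction of CMQNet with baseline $B\cdot m$ and derivative $B\cdot\sigma(u)$. The implied density equals $1/(B(x)\cdot g(\tau))$ at $y=h(x,\tau)$.

### 3.2 Estimation

For a density $\pi$ of quantile levels, define

$$L(\beta)=\int_0^1\pi(\tau)\,\ell(\beta(\tau),\tau)\,d\tau,\qquad \ell(b,\tau)=\frac1n\sum_{i=1}^n\rho_\tau\big(Y_i-B(X_i)\cdot b\big).$$

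We run the gradient flow

$$\dot m=-\nabla_mL,\qquad \dot u=-K\nabla_uL,\qquad m_0=0,\quad u_0=0. \tag{1}$$

The factor $K$ makes this the gradient in $L^2[0,1]$. We write $\beta_T$ for the curve at time $T$ and $\hat f_T$ for its implied density.

Fix $\mathcal T=[\tau_0,1-\tau_0]$ and a closed interval $\mathcal T^+\subset(0,1)$ whose interior contains $\mathcal T$. Let $I$ be a nondegenerate closed interval in the interior of $\mathcal T$ with $a\notin I$. The last condition is automatic when $a=0$. Our loss is

$$\mathcal H_I(\hat f)=\mathbb E_X\int_{h^*(X,I)}\Big(\sqrt{\hat f(y\mid X)}-\sqrt{f(y\mid X)}\Big)^2dy\ \le 2 .$$

As usual for Hellinger distance, any singular mass of an estimate in $h^*(X,I)$ is added to the integral.

### 3.3 Theoretical Guarantees

**Assumption 1 (Training).** The density $\pi$ vanishes outside $\mathcal T$, and is Lipschitz and positive on $\mathcal T$. The activation $\sigma:\mathbb R\to(0,\infty)$ is a bijection with a positive, locally Lipschitz derivative.

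**Assumption 2 (Fixed features).** There are constants $c_0,C_0>0$ such that:

(a) $\mathbb E[BB^\top]\succeq c_0\,\mathrm{Id}$.

(b) A $C^1$ curve $\beta^\circ$ on $\mathcal T^+$ satisfies $\mathbb E[B(1\{Y\le B\cdot\beta^\circ(\tau)\}-\tau)]=0$, with $|\beta^\circ|\le C_0$ and $c_0\le(\beta_j^\circ)'\le C_0$ for all $j$.

(c) On the $c_0$-neighborhood of $B(x)\cdot\beta^\circ(\mathcal T^+)$, the law of $Y$ given $X=x$ has a $C_0$-Lipschitz density with values in $[c_0,C_0]$.

The curve $\beta^\circ$ is the population quantile regression, so misspecification is allowed. Nothing is assumed outside the band in (c).

**Theorem 1 (Fixed features).** *Let Assumptions 1 and 2 hold, with $1\le T\le C_0n^{2/3}$ and $K\ge T^2$. Then*

$$\mathbb E\min\big\{1,\|\beta_T-\beta^\circ\|_{H^1(I)}^2\big\}\le C/T .$$

*If $h^*=B\cdot\beta^\circ$ on $\mathcal T^+$, then also $\mathbb E\,\mathcal H_I(\hat f_T)\le C/T$. In particular, $T=n^{2/3}$ gives the rate $n^{-2/3}$. The constant $C$ does not depend on $n$, $T$ or $K$.*

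Here $\|z\|_{H^1(I)}^2=\int_I(|z|^2+|z'|^2)$. There is no upper limit on $K$, so the grid does none of the smoothing.

**Assumption 3 (Smooth covariate dependence).** The covariate has a density on $[0,1]^p$ with values in $[c_0,C_0]$. On $[0,1]^p\times\mathcal T^+$, the derivative $g^*$ lies in $[c_0,C_0]$ and is $C_0$-Lipschitz in $\tau$. For each $\tau\in\mathcal T^+$, both $h^*(\cdot,\tau)$ and $g^*(\cdot,\tau)$ have $\alpha$-Hölder norm at most $C_0$, where $\alpha>0$.

Partition $[0,1]^p$ into $N^p$ cubes, with $N=\lceil n^{1/(3\alpha+p)}\rceil$. On each cube, take as features the tensor Bernstein polynomials of degree $\lceil\alpha\rceil-1$ in each variable, extended by zero. For $\alpha\le1$, the model is CMQNet with its two networks replaced by lookup tables.

**Theorem 2 (Nonparametric rate).** *Let Assumptions 1 and 3 hold. Use these features with $K\ge n^{4/3}$ and $T=N^p(n/N^p)^{2/3}$. Then*

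$$\mathbb E\,\mathcal H_I(\hat f_T)\le Cn^{-2\alpha/(3\alpha+p)} .$$

**Theorem 3 (Optimality).** *Let $c_0$ be small enough and $C_0$ large enough. Every estimator has worst-case risk $\mathbb E\,\mathcal H_I\ge cn^{-2/3}$ over the correctly specified laws of Assumption 2, for any fixed design satisfying (a). Every estimator has worst-case risk $\mathbb E\,\mathcal H_I\ge cn^{-2\alpha/(3\alpha+p)}$ under Assumption 3.*

For a regular design, the assumptions of CMQNet with its smoothness index $s=2$ imply Assumption 3 with $\alpha=1$. The laws in our lower bound then also belong to that class. Hence $n^{-2/(p+3)}$ is the exact minimax rate there, and training attains it.

For comparison, take no covariates and train each grid value $b_k$ on its own pinball loss:

$$\dot b_k=k/K-F_n(b_k),\qquad b_k(0)=k/K-1/2 . \tag{2}$$

Here $F_n$ is the empirical distribution function, and $b_k$ stops once it minimizes its loss. The initial curve is that of (1) with $\sigma=\exp$ and $a=1/2$. Up to a time scale, (2) is the flow studied by Duong et al. (2024), evaluated on the grid. Let $\hat f_t^{\rm dir}$ be the law whose quantile function linearly interpolates the $b_k(t)$.

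**Theorem 4 (Direct training is suboptimal at all times).** *Let $I=[0.1,0.4]$ and $\lambda>0$. There is a law on an interval, with a smooth density bounded above and below there, and a constant $c>0$, such that for $K\ge n^{4/3}$,*

$$\mathbb P\Big(\inf_{t\ge0}\mathcal H_I(\hat f_t^{\rm dir})\ge cn^{-\lambda}\Big)\to1 .$$

On the same law, the monotone layer with $\tau_0<0.1$ attains $n^{-2/3}$ by Theorem 1.

## 4 CONCLUSION

On fixed features, the positive-derivative parameterization does more than prevent crossing. Together with early stopping, it turns pinball training into a minimax optimal estimator of Lipschitz conditional densities at interior levels away from the anchor.

The analysis has limits. It treats the full-batch flow, without hidden-layer training or explicit step sizes. The stopping time is prescribed rather than chosen by validation. Smoother densities satisfy our bounds, but we do not prove faster rates for them.

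## REFERENCES

Amid, E. and Warmuth, M. K. Reparameterizing mirror descent as gradient descent. *NeurIPS*, 2020.

Anonymous. CMQNet: Continuous and monotone quantile networks. Submitted to ICLR 2027, 2026.

Bondell, H. D., Reich, B. J. and Wang, H. Noncrossing quantile regression curve estimation. *Biometrika*, 97, 2010.

Brando, A. et al. Deep non-crossing quantiles through the partial derivative. *AISTATS*, 2022.

Burger, M., Resmerita, E. and He, L. Error estimation for Bregman iterations and inverse scale space methods in image restoration. *Computing*, 81, 2007.

Chai, J., Fan, J. and Gu, Y. Neural generative distributional regression. arXiv:2605.02062, 2026.

Duong, R., Stein, V., Beinert, R., Hertrich, J. and Steidl, G. Wasserstein gradient flows of MMD functionals with distance kernel and Cauchy problems on quantile functions. arXiv:2408.07498, 2024.

Fernandes, M., Guerre, E. and Horta, E. Smoothing quantile regressions. *Journal of Business & Economic Statistics*, 39, 2021.

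Gerber, P. R., Jiang, T., Polyanskiy, Y. and Sun, R. Density estimation using the perceptron. arXiv:2312.17701, 2023.

Gimenes, N. and Guerre, E. Quantile regression methods for first-price auctions. *Journal of Econometrics*, 226, 2022.

Jia, H. Simulation-based inference with quantile regression. *ICML*, 2024.

Kim, J. and Pollard, D. Cube root asymptotics. *Annals of Statistics*, 18, 1990.

Koenker, R. and Bassett, G. Regression quantiles. *Econometrica*, 46, 1978.

Padilla, O. H. M., Tansey, W. and Chen, Y. Quantile regression with ReLU networks: Estimators and minimax rates. *JMLR*, 23, 2022.

Raskutti, G., Wainwright, M. J. and Yu, B. Early stopping and non-parametric regression: An optimal data-dependent stopping rule. *JMLR*, 15, 2014.

Shen, G., Jiao, Y., Lin, Y., Horowitz, J. L. and Huang, J. Nonparametric estimation of non-crossing quantile regression process with deep ReQU neural networks. *JMLR*, 25, 2024.

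Shen, G., Dai, R., Wu, G., Luo, S., Shi, C. and Zhu, H. Deep distributional learning with non-crossing quantile network. arXiv:2504.08215, 2025.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

van der Vaart, A. W. and Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer, 1996.

Vaškevičius, T., Kanade, V. and Rebeschini, P. The statistical complexity of early-stopped mirror descent. *NeurIPS*, 2020.

Wehenkel, A. and Louppe, G. Unconstrained monotonic neural networks. *NeurIPS*, 2019.

Wei, Y., Yang, F. and Wainwright, M. J. Early stopping for kernel boosting algorithms: A general analysis with localized complexities. *NeurIPS*, 2017.

## 5 APPENDIX A: THEORETICAL ANALYSIS

### 5.1 Setup and Notation

Dots denote derivatives in time, and primes on curves denote derivatives in $\tau$. The notation $\lesssim$ hides constants that depend only on $d$, $\pi$, $\sigma$, the anchor, the fixed intervals and the constants in the assumptions. We write $\|\cdot\|$ for the $L^2(\mathcal T)$ norm, $\|\cdot\|_{(q)}$ for the $L^q(\mathbb P)$ norm, and $\Pi$ for averaging over grid cells.

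The empirical score

$$r(b,\tau)=\frac1n\sum_iB(X_i)\big(1\{Y_i\le B(X_i)\cdot b\}-\tau\big)$$

is a subgradient of $\ell(\cdot,\tau)$, and $|r|\le1$. Let $\bar r=\mathbb Er$ and $J^\circ(\tau)=\mathbb E[BB^\top f(B\cdot\beta^\circ(\tau)\mid X)]$.

Under Assumption 2, $J^\circ$ is Lipschitz and uniformly positive definite. Differentiating condition (b) gives $J^\circ(\beta^\circ)'=\mathbb EB$, so $(\beta^\circ)'$ is Lipschitz. Moreover,

$$|\bar r(b,\tau)-J^\circ(\tau)(b-\beta^\circ(\tau))|\lesssim|b-\beta^\circ(\tau)|^2\qquad\text{for all }b. \tag{3}$$

For $|b-\beta^\circ|\le c_0$ this is Taylor's formula. Otherwise it follows from $|\bar r|\le1$.

### 5.2 Structural Properties of the Flow

Put $r_t(\tau)=r(\beta_t(\tau),\tau)$, and define

$$R_t(s)=\int_s^1\pi r_t\quad(s>a),\qquad R_t(s)=-\int_0^s\pi r_t\quad(s<a).$$

Thus $R'=-\pi r_t$ on each side of $a$, and $|R-\Pi R|\lesssim1/K$. Fubini's theorem gives, for every Lipschitz curve $z$,

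$$\int\pi r_t\cdot z=z(a)\cdot\int\pi r_t+\int R_t\cdot z' . \tag{4}$$

Define the dual variable coordinatewise by $w=-\int_0^u ds/\sigma'(s)$. Then $g=\gamma(w)$, where $\gamma$ is a decreasing $C^1$ diffeomorphism from an open interval onto $(0,\infty)$. For the exponential activation, $w=1/g-1$.

**Lemma 1 (Mirror form).** *The flow (1) has a unique solution for all times, and*

$$\dot m=-\int\pi r_t,\qquad \dot w=\Pi R,\qquad -\frac{d}{dt}L(\beta_t)=|\dot m|^2+\int|\sigma'(u)\Pi R|^2 .$$

*Proof.* On a compact set of parameters, the slopes of $h(X_i,\cdot)$ are bounded below. The level at which this curve crosses $Y_i$, clipped to $[0,1]$, is therefore Lipschitz in the parameters. So $L$ has a locally Lipschitz gradient. By (4), $\dot m=-\int\pi r_t$ and $\dot u=-\sigma'(u)\Pi R$, which gives the three identities. Since $L\ge0$, the parameter velocity is square integrable in time, and no blow-up occurs. □

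Let $\bar w_t=\int_0^tR_s\,ds$, so that $w_t=\Pi\bar w_t$. Note that $\bar w_t$ vanishes at the ends of $\mathcal T$ that face away from the anchor. For $a=1/2$, it also jumps by $-m_t$ at $a$. These constraints ignore the true density, which is why our energy estimate is local.

### 5.3 Linearization of the Empirical Score

Set $\delta=n^{-1/3}$. We move the low-frequency noise into a smooth random target $\tilde\beta$, leaving a remainder of size $\delta^2$.

**Lemma 2 (A smooth random target).** *Under Assumption 2, there are a curve $\tilde\beta$, a function $\varepsilon\ge0$ on $\mathcal T$, and a random variable $\Xi\ge1$ with $\mathbb E\,\Xi^6\lesssim1$, such that for all $b$ and all $\tau\in\mathcal T$,*

$$|r(b,\tau)-J^\circ(\tau)(b-\tilde\beta(\tau))|\le C|b-\tilde\beta(\tau)|^2+\varepsilon(\tau), \tag{5}$$

*and*

$$\|\varepsilon\|\le\Xi\delta^2,\qquad\sup\varepsilon\le\Xi\delta,\qquad\|\tilde\beta-\beta^\circ\|_{H^1(\mathcal T)}\le\Xi\delta,\qquad\|\tilde\beta''\|\le\Xi .$$

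*Proof.* We use Theorem 2.14.1 of van der Vaart & Wellner (1996). For a class with envelope $F$ and bounded uniform entropy integral, it gives

$$\big\|\sup_\phi|(\mathbb P_n-\mathbb P)\phi|\big\|_{(q)}\lesssim n^{-1/2}\big\|(\mathbb P_nF^2)^{1/2}\big\|_{(q)} .$$

Let $\nu=r-\bar r$ and $V=\sup_{b,\tau}|\nu|$. Half-spaces form a VC class, so $\|V\|_{(12)}\lesssim n^{-1/2}$. Next put

$$Z(\tau,\eta)=\sup\big\{|\nu(b,s)-\nu(\beta^\circ(\tau),\tau)|:\ |b-\beta^\circ(\tau)|\le\eta,\ |s-\tau|\le\eta\big\}.$$

The differences of indicators have envelope $1\{|Y-B\cdot\beta^\circ(\tau)|\le\eta\}$, whose mean is $O(\eta)$. Changing the level contributes $(\tau-s)(\mathbb P_n-\mathbb P)B$. Hence $\|Z(\tau,\eta)\|_{(12)}\lesssim\sqrt{\eta/n}$ for $\eta\ge1/n$.

Following the peeling argument of Kim & Pollard (1990), define

$$W(\tau)=\sup_b\big(|\nu(b,\tau)-\nu(\beta^\circ(\tau),\tau)|-|b-\beta^\circ(\tau)|^2\big)_+ .$$

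With $\eta_k=2^k\delta$, the inequality $(x-c)_+\le x^2/c$ gives

$$W(\tau)\le Z(\tau,\delta)+\sum_{k\ge1}Z(\tau,\eta_k)^2/\eta_{k-1}^2 .$$

Therefore $\|W(\tau)\|_{(6)}\lesssim\delta^2$. Also $W\le2V$.

Let $\zeta(\tau)=J^\circ(\tau)^{-1}\nu(\beta^\circ(\tau),\tau)$ on $\mathcal T^+$. The bounds on $Z$ and $V$ give $\|\zeta(s)-\zeta(\tau)\|_{(6)}\lesssim\delta^2$ whenever $|s-\tau|\le\delta$. Let $\bar\zeta$ be the convolution of $\zeta$ with a smooth probability kernel of width $c\delta$, where $c$ is small enough that $\bar\zeta$ is defined on $\mathcal T$. Derivatives of the kernel integrate to zero, so for each $\tau\in\mathcal T$,

$$\|\bar\zeta-\zeta\|_{(6)}\lesssim\delta^2,\qquad\|\bar\zeta'\|_{(6)}\lesssim\delta,\qquad\|\bar\zeta''\|_{(6)}\lesssim1,\qquad|\bar\zeta|\lesssim V .$$

Take $\tilde\beta=\beta^\circ-\bar\zeta$. By (3), inequality (5) holds with $\varepsilon=C(W+|\zeta-\bar\zeta|+|\bar\zeta|^2)$, and $\varepsilon\lesssim V$. Let $\Xi$ be the smallest number at least one for which the four remaining inequalities hold. Minkowski's inequality bounds its sixth moment. □

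Let $\Omega=\{\Xi^2\le c_1T^{1/3}\}$, where $c_1$ is a small constant. Hidden constants in Lemmas 3–5 do not depend on $c_1$. Markov's inequality gives $\mathbb P(\Omega^c)\le C_{c_1}/T$.

**Until the end of Section 5.5 we work on $\Omega$, and all arguments are deterministic.**

Since $\delta^2\lesssim1/T$, we have

$$\|\varepsilon\|\lesssim\Xi/T,\qquad\|\varepsilon\|^2\lesssim1/T,\qquad\sup\varepsilon\lesssim\sqrt{c_1},\qquad T^{-1/3}\le c_1 .$$

The inequality $\sup|\phi|^2\lesssim\|\phi\|^2+\|\phi\|\|\phi'\|$ shows that $\tilde\beta-\beta^\circ$ and its derivative are uniformly $O(\sqrt{c_1})$. Thus $\tilde g=\tilde\beta'$ has coordinates in $[c_0/2,2C_0]$. Extend $\tilde\beta$ affinely to $[0,1]$, keeping $\tilde g$ continuous, and put

$$\tilde w=\gamma^{-1}(\tilde g),\qquad z=\beta_t-\tilde\beta,\qquad J=\pi J^\circ,\qquad e=\pi r_t-Jz .$$

On $\mathcal T$, the matrix $J$ is symmetric, Lipschitz and uniformly positive definite, and

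$$R'=-(Jz+e),\qquad|e|\lesssim|z|^2+\varepsilon . \tag{6}$$

Define the pointwise divergences

$$D=\sum_j\int_{\tilde w_j}^{w_j}(\tilde g_j-\gamma(s))\,ds,\qquad q=-(w-\tilde w)\cdot z' .$$

The map $\gamma$ is decreasing, and $\tilde w_j$ stays in a fixed compact subset of its domain. Hence $|\tilde g_j-\gamma(s)|\gtrsim\min\{|s-\tilde w_j|,1\}$, and the analogous bound holds for $\gamma^{-1}$. It follows that

$$q\ge D\gtrsim\min\{|w-\tilde w|^2,|w-\tilde w|\},\qquad q\gtrsim\min\{|z'|^2,|z'|\} . \tag{7}$$

### 5.4 Global Bounds

Choose closed intervals $I\subset I_1\subset I_2\subset\mathcal T\setminus\{a\}$, each contained in the interior of the next set. Put

$$G_t=\int_{\mathcal T}\min\{|z|^2,|z|\},\qquad M_t=\sup_{I_2}|z| .$$

**Lemma 3 (Bounds from convexity).** *For $t\le T$,*

$$\int_0^TG_s\,ds\lesssim1,\qquad G_t\lesssim\frac1{1+t},\qquad\int_0^1|w-\tilde w|\lesssim1,\qquad\int_{T/2}^T\!\int|\sigma'(u)\Pi R|^2\lesssim\frac1T .$$

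*Moreover, $M^3\lesssim G$, $\int_{I_2}|z|^2\lesssim G$ and $\int_{I_2}|z'|\lesssim1$.*

*Proof.* Consider $\ell(\cdot,\tau)$ along a unit ray from $\tilde\beta(\tau)$. By (5), its slope at distance $s\le c_2$ is at least $cs-\varepsilon$, for a small constant $c_2$. By convexity, the slope is at least $c\min\{s,c_2\}-\varepsilon$ for all $s$. For small $c_1$ we have $\varepsilon\le cc_2/2$, so this is at least $\frac c2\min\{s,c_2\}-\varepsilon1\{s\le2\varepsilon/c\}$. Integrating in $s$ and then in $\tau$ gives

$$\Delta_t:=L(\beta_t)-L(\tilde\beta)\ge c'G_t-C\|\varepsilon\|^2\ge c'G_t-C'/T . \tag{8}$$

Let $\Phi_t=\frac12|z(a)|^2+\int_0^1D$, so that $\Phi_0\lesssim1$. Lemma 1 gives $\dot D=-z'\cdot\Pi R$. Since $g$ is a step function,

$$\int z'\cdot(R-\Pi R)=-\int\tilde g\cdot(R-\Pi R)=O(1/K).$$

By (4) and convexity,

$$\dot\Phi=-\int\pi r_t\cdot z+O(1/K)\le-\Delta_t+C/K .$$

Thus $\Phi_t+\int_0^t\Delta_s\,ds\le C$. Together with (8), this gives $\Phi_t\lesssim1$ and $\int_0^TG\lesssim1$. Inequality (7) then bounds $\int|w-\tilde w|$.

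The function $\Delta_t$ is nonincreasing, and $\Delta_0\le C$ because $\ell$ is Lipschitz. Hence $\Delta_t\le C/(1+t)$, which bounds $G_t$. Also $\Delta_{T/2}-\Delta_T\lesssim1/T$, which bounds the dissipation by Lemma 1.

Finally, each $\beta_j$ is increasing, so $z_j'\ge-2C_0$. If $|z_j|=\mu$ at a point of $I_2$, then $|z_j|\ge\mu/2$ on an adjacent subinterval of $\mathcal T$ of length $c\min\{\mu,1\}$. Therefore $\min\{M^3,M\}\lesssim G\lesssim1$, which gives $M\lesssim1$ and $M^3\lesssim G$. The last two bounds follow from $M\lesssim1$ and $z_j'\ge-2C_0$. □

### 5.5 Interior Energy Estimates

Lemma 3 controls the quantiles. We now gain a derivative. Put $v=\bar w-\tilde w$. On $I_2$,

$$|v-(w-\tilde w)|\lesssim T/K\le1/T,\qquad\dot v'=-(Jz+e),\qquad\int_{I_2}|v_0'|^2\lesssim\Xi^2 .$$

Take a smooth function $\psi$ with values in $[0,1]$, supported in $I_2$ and equal to one on $I_1$. Set $\varphi=\psi^3$, so that $|\varphi'|\lesssim\varphi^{2/3}$. Define

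$$A_t^2=\int\varphi\,v'\cdot J^{-1}v',\qquad P_t=\int\varphi\,q .$$

**Lemma 4 (Implicit smoothness).** *We have*

$$\sup_{t\le T}A_t^2+\int_0^TP_t\,dt\lesssim\Xi^2,$$

*and, for each $t\le T$,*

$$\int\varphi|e|^2\lesssim G^2+G^{3/2}P^{1/2}+\Xi^2/T^2 . \tag{9}$$

*Proof.* We first prove (9). Let $S=\sup\varphi|z|^2$. By (7), $|z'|\lesssim\sqrt q+q$. Hence

$$S\le\int|\varphi'||z|^2+2\int\varphi|z||z'|\lesssim G+(GP)^{1/2}+MP .$$

We also have $S\le M^2$, and

$$\min\{MP,M^2\}\le M^{3/2}P^{1/2}\lesssim(GP)^{1/2}.$$

So $S\lesssim G+(GP)^{1/2}$. Now $\int\varphi|z|^4\lesssim GS$, and (9) follows from (6).

The function $A_t^2$ is absolutely continuous. Differentiating and integrating by parts gives

$$\tfrac12\tfrac{d}{dt}A^2=-\int\varphi\,v'\cdot z-\int\varphi\,v'\cdot J^{-1}e=\int\varphi\,v\cdot z'+\int\varphi'\,v\cdot z-\int\varphi\,v'\cdot J^{-1}e .$$

In the first two terms on the right, replace $v$ by $w-\tilde w$. By Lemma 3, this costs $O(1/T)$. The first term then equals $-P$.

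For the second term, split the domain of integration.

- Where $|w-\tilde w|\le1$, inequality (7) and Cauchy–Schwarz give a contribution $\lesssim(GP)^{1/2}$.
- Where $|w-\tilde w|>1$, we have $|w-\tilde w|\lesssim q$. Hölder's inequality bounds the contribution by

$$CM\int_{\{|w-\tilde w|>1\}}\varphi^{2/3}|w-\tilde w|\lesssim M\,P^{2/3}\Big(\int|w-\tilde w|\Big)^{1/3}\lesssim G^{1/3}P^{2/3}.$$

By Young's inequality, the two contributions sum to at most $P/2+CG$. Applying Cauchy–Schwarz and (9) to the third term, we obtain

$$\tfrac{d}{dt}A^2+P\lesssim G+\frac1T+A\Big(G+G^{3/4}P^{1/4}+\frac\Xi T\Big).$$

Let $A_*=\sup_{t\le T}A_t$ and $P_*=\int_0^TP_t\,dt$, both of which are finite. Integrate in time, using $\int_0^TG\lesssim1$ and Hölder's inequality:

$$A_*^2+P_*\lesssim\Xi^2+A_*\big(\Xi+P_*^{1/4}\big).$$

Young's inequality gives $A_*^2+P_*\lesssim\Xi^2+P_*^{1/2}$, and hence $A_*^2+P_*\lesssim\Xi^2$. □

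Lemma 4 already gives the desired error on average over time. The next lemma transfers it to time $T$.

**Lemma 5 (Last iterate).** *We have $\|z_T\|^2_{H^1(I)}\lesssim\Xi^2/T$ and $\sup_I(|z_T|+|z_T'|)\lesssim c_1^{1/3}$.*

*Proof.* Let $t\in[T/2,T]$. Then $M\lesssim T^{-1/3}\le c_1$.

Fix $\tau\in I_1$ and a coordinate $j$, and put $\kappa=\min\{1,|v_j(\tau)|\}$. By Lemma 4, $v$ is $1/2$-Hölder on $I_1$ with constant $C\Xi$. Unless $\kappa\lesssim1/T$, the difference $w_j-\tilde w_j$ therefore has one sign and size at least $\kappa/4$ on an interval of length $c\kappa^2/\Xi^2$. On that interval, $z_j'$ has one sign and size $\gtrsim\kappa$. Consequently,

$$\kappa^3/\Xi^2\lesssim M\lesssim T^{-1/3},$$

so $\kappa\lesssim c_1^{1/3}$ in either case. For small $c_1$, it follows that on $I_1$,

$$|w-\tilde w|+|z'|\lesssim c_1^{1/3},\qquad\sigma'(u)\gtrsim1,\qquad D\asymp|z'|^2 .$$

Take a smooth $\chi$ with values in $[0,1]$, supported in $I_1$ and equal to one on $I$. Let $\mathcal E_t=\int\chi D$. Then

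$$\dot{\mathcal E}=-\int\chi\,z'\cdot\Pi R=\int\chi\,z\cdot R'+\int\chi'\,z\cdot R+O(1/K).$$

By (6), $z\cdot R'=-z\cdot Jz-z\cdot e\le C|e|^2$. In the second integral, substitute $z=-J^{-1}(R'+e)$. Since $J$ is symmetric and Lipschitz,

$$\int\chi'\,z\cdot R=\frac12\int R\cdot(\chi'J^{-1})'R-\int\chi'\,R\cdot J^{-1}e .$$

Thus

$$\dot{\mathcal E}\le C\int_{I_1}(|R|^2+|e|^2)+C/K .$$

We integrate this bound over $[T/2,T]$. The $R$ term contributes $O(1/T)$ by Lemma 3, and the last term contributes $O(T/K)=O(1/T)$. By (9) and $G_t\lesssim1/T$, the $e$ term contributes at most

$$\frac CT\Big(\int_0^TG+\Big(\int_0^TG\Big)^{1/2}P_*^{1/2}+\Xi^2\Big)\lesssim\frac{\Xi^2}T .$$

By Lemma 4, some $s\in[T/2,T]$ satisfies $\mathcal E_s\le P_s\lesssim\Xi^2/T$. Hence $\mathcal E_T\lesssim\Xi^2/T$. Finally, $\int_I|z_T|^2\lesssim G_T\lesssim1/T$. □

### 5.6 Proofs of the Upper Bounds

**Proof of Theorem 1.** On $\Omega$, Lemmas 2 and 5 give $\|\beta_T-\beta^\circ\|^2_{H^1(I)}\lesssim\Xi^2/T$. Since $\mathbb E\,\Xi^2\lesssim1$ and $\mathbb P(\Omega^c)\lesssim1/T$, the first claim follows.

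For the second claim, apply the lemmas to a slightly larger interval $I'$ whose interior contains $I$. Write $\hat h=B\cdot\beta_T$ and $\hat g=\partial_\tau\hat h$. On $\Omega$, with $c_1$ small, $\hat h$ is uniformly close to $h^*$ on $I'$, and $\hat g\asymp1$ there. In particular, $h^*(x,I)\subset\hat h(x,I')$.

At $y=\hat h(x,\tau)$ with $\tau\in I'$,

$$\hat f_T(y\mid x)=1/\hat g(x,\tau),\qquad f(y\mid x)=1/g^*(x,\tau)+O(|\hat h-h^*|).$$

Changing variables from $y$ to $\tau$ gives

$$\mathcal H_I(\hat f_T)\lesssim\mathbb E_X\int_{I'}\big(|\hat h-h^*|^2+|\hat g-g^*|^2\big)\,d\tau . \tag{10}$$

The right side is $O(\Xi^2/T)$ on $\Omega$. Off $\Omega$, we use $\mathcal H_I\le2$. □

**Proof of Theorem 2.** We may assume that $n$ is large. Put $\bar n=n/N^p$. The flow decouples over cubes. In a cube with $n_c$ observations, it is the flow (1) for those observations, run until time $Tn_c/n$. Except with probability $O(e^{-c\bar n})$, we have $n_c\asymp\bar n$, and this time is of order $n_c^{2/3}$. Given $n_c$, the observations are i.i.d. from the law conditioned on the cube.

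We verify Assumption 2 for this conditional law, with uniform constants, on an interval strictly between $\mathcal T$ and $\mathcal T^+$. Condition (a) follows by rescaling the cube. The relation $f(h^*\mid x)=1/g^*$ shows that $f$ is Lipschitz and bounded above and below on $h^*(x,\mathcal T^+)$.

Let $\theta(\tau)$ and $\eta(\tau)$ be the Bernstein coefficients of the Taylor polynomials of $h^*(\cdot,\tau)$ and $g^*(\cdot,\tau)$ at the center $x_c$ of the cube. Uniformly on the cube,

$$|B\cdot\theta-h^*|+|B\cdot\eta-g^*|\lesssim N^{-\alpha}.$$

Thus $\bar r(\theta(\tau),\tau)=O(N^{-\alpha})$. The map $\bar r(\cdot,\tau)$ is the gradient of a convex function that is uniformly strongly convex on a fixed ball around $\theta(\tau)$. It therefore has a unique zero $\beta^\circ(\tau)=\theta(\tau)+O(N^{-\alpha})$.

By the implicit function theorem, $\beta^\circ$ is $C^1$ and $J^\circ(\beta^\circ)'=\mathbb EB$. Since $f(B\cdot\beta^\circ\mid x)=1/g^*+O(N^{-\alpha})$, we also have $J^\circ\eta=\mathbb EB+O(N^{-\alpha})$. Hence $(\beta^\circ)'=\eta+O(N^{-\alpha})$.

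All Bernstein coefficients of a constant equal that constant. By equivalence of norms on polynomials, $\eta_j=g^*(x_c,\tau)+O(N^{-\min\{\alpha,1\}})$. This proves (b) and (c), and shows that

$$|B\cdot\beta^\circ-h^*|+|B\cdot(\beta^\circ)'-g^*|\lesssim N^{-\alpha}.$$

The derivation of (10) now applies within each cube. It bounds the expected loss there by $C(\bar n^{-2/3}+N^{-2\alpha})$. Both terms are of order $n^{-2\alpha/(3\alpha+p)}$, and averaging over cubes completes the proof. □

### 5.7 Proofs of the Lower Bounds

**Proof of Theorem 3.** We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12). Suppose laws are indexed by $\{0,1\}^k$, and the sample laws of neighboring indices have squared Hellinger distance at most one. Then every estimator of the index has worst-case expected Hamming loss $\gtrsim k$.

Let $X$ be uniform, $b=n^{-1/(3\alpha+p)}$ and $\eta=b^\alpha$. Place $k\asymp1/(b^p\eta)$ disjoint boxes in $[0,1]^p\times I$, each with sides of order $b$ in $x$ and $\eta$ in $\tau$. Let $\phi_1,\dots,\phi_k$ be copies of a fixed nonzero smooth bump, rescaled to these boxes. For a small constant $\kappa$, set

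$$h^*_\omega(x,\tau)=\tau+\kappa\eta^2\sum_l\omega_l\phi_l(x,\tau),\qquad\omega\in\{0,1\}^k .$$

These quantile functions satisfy Assumption 3. For $\alpha=1$, all their second derivatives are bounded.

Each map $(x,\tau)\mapsto(x,h^*_\omega(x,\tau))$ sends every box onto itself. On a box with $\omega_l=1$, a change of variables gives

$$\iint(\sqrt{f_\omega}-1)^2\,dy\,dx=\iint(\sqrt{g^*_\omega}-1)^2\,d\tau\,dx\asymp\kappa^2\eta^3b^p=\kappa^2/n .$$

So Assouad's lemma applies for small $\kappa$. The loss $\mathcal H_I$ is at least the sum of the losses on the boxes. Decoding each $\omega_l$ by the nearer of its two alternatives shows that the risk is $\gtrsim k/n\asymp\eta^2$, which is the second claim.

For the first claim, drop the dependence on $x$ and take $\eta=n^{-1/3}$. The model is correctly specified with $\beta_j^\circ=h^*_\omega$ for all $j$. □

**Proof of Theorem 4.** The idea is that direct training overfits a high-density region long before it has fitted a low-density one.

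Let $0<\kappa\le1/10$. Choose a smooth $h^*$ on $[0,1]$ with slope in $[1,1/\kappa]$, such that

$$h^*(\tau)=-0.35+(\tau-0.15)/\kappa\ \text{ on }[0.1,0.2],\qquad(h^*)'=1\ \text{ on }[0.3,0.4].$$

Let $F$ be its distribution function and $\Lambda=20\log n$. Cut $h^*([0.3,0.4])$ from the left into blocks of length $\Lambda/n$, discarding a last incomplete block. By the Dvoretzky–Kiefer–Wolfowitz and Chernoff inequalities, with probability tending to one, $\sup|F_n-F|\le n^{-1/3}$ and every block contains at least $\Lambda/2$ observations. We work on this event, with $n$ large.

Each $b_k$ moves monotonically toward an empirical quantile. The $b_k$ remain ordered because $F_n$ is nondecreasing.

*Late times.* Take a grid level $\tau\in[0.32,0.38]$ for which the fractional part of $n\tau$ lies in $[1/4,3/4]$. Its value starts to the left of $h^*([0.3,0.4])$. It moves at speed at least $0.01$ until it enters this set, which takes time at most a constant $C_\kappa$.

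From then until it reaches its target $Y_{(\lceil n\tau\rceil)}$, its speed is at least $1/(4n)$. When $j$ whole blocks separate it from the target, its speed is at least $j\Lambda/(2n)$. The remaining travel time is therefore at most

$$8\Lambda+\sum_{j\le n}2/j\le C_*\log n,$$

where $C_*$ is an absolute constant.

After time $t_n=C_\kappa+C_*\log n$, at least $0.05n$ observations in $h^*(I)$ each carry an atom of mass at least $1/(2n)-2/K\ge1/(4n)$. Hence $\mathcal H_I\ge1/80$ for all $t\ge t_n$.

*Early times.* Let $\tau_\pm$ be the grid levels nearest to $0.15\pm0.04$, and let $b_\pm(t)$ be their values. Both trajectories stay in $h^*([0.1,0.2])$, where the density equals $\kappa$. The errors $e_\pm=\pm(\tau_\pm-F(b_\pm))$ satisfy

$$e_\pm(0)\ge0.03,\qquad\dot e_\pm\ge-\kappa(e_\pm+n^{-1/3}).$$

Thus $e_\pm(t)\ge0.03\exp(-\kappa t)-n^{-1/3}$.

The fitted law gives $[b_-,b_+]$ mass at least $\tau_+-\tau_-$. The true law gives it mass $\tau_+-\tau_--e_+-e_-$. By Cauchy–Schwarz, the two masses differ by at most $2\sqrt{\mathcal H_I}$. For $t\le t_n$, therefore,

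$$\sqrt{\mathcal H_I}\ge0.03\exp(-\kappa C_\kappa)\,n^{-\kappa C_*}-n^{-1/3}.$$

Choosing $\kappa$ with $\kappa C_*\le\min\{\lambda/2,1/4\}$ completes the proof. □
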